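\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\newcommand{\para}[1]{\emph{#1}\quad}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\Tr}{Tr}
\allowdisplaybreaks

\begin{document}

\title{Total Leakage in the Shuffle Model:\\ Matching Bounds for Independent Heterogeneous Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Su, Cheng and Wang showed that shuffling $n$ i.i.d.\ messages from a fixed distribution with $m$ symbols leaks asymptotically $(m-1)/(2n)$ nats about each message. We determine how far the average leakage can move when the users are independent but have arbitrary, different distributions. Let $\LL=\sum_i I(Y_i;\Z)$ be the total leakage of the shuffled list $\Z$ about the messages $Y_i$. Let $\Psi=\sum_\lambda\lambda\log(1+1/\lambda)$, summed over the nonzero eigenvalues of the covariance matrix of the histogram.

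For all $n$, $m$ and all distributions, we prove $\Psi/2\le\LL\le\min\{24\Psi,\,4(m-1)\}$. If the number of messages in every nonempty proper set of symbols has variance at least $\kappa$, then $\LL=\frac{m-1}{2}(1+O(\kappa^{-1/13}))$, uniformly in $n$ and $m$. For large $\kappa$, therefore, heterogeneity can redistribute leakage among the users, but to first order it can neither lower nor raise the total. The lower bound holds user by user. An example shows that the matching upper bounds hold only in aggregate.
\end{abstract}

\section{Introduction}

In the \emph{single-message shuffle model}, each of $n$ users submits one message, and the messages are published in uniformly random order~\cite{Prochlo,Cheu}. Su, Cheng and Wang~\cite{SCW} measured the privacy of the published list $\Z$ by mutual information. For i.i.d.\ messages from a fixed distribution with support size $m$, their Theorem~3 gives
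\begin{equation}\label{eq:source}
I(Y_1;\Z)=\frac{m-1}{2n}+o(1/n).
\end{equation}
Their Theorems~5 and~6 show that a target user can do better if everyone else follows a suitably chosen different distribution. For fully heterogeneous users they bound the message leakage through the \emph{blanket}~\cite{Balle}, the component common to the other users' distributions. They ask for a direct analysis that does not need such a component.

This work studies the \emph{general shuffle-only setting}, where the messages $Y_i\sim P_i$ are independent and $P_1,\dots,P_n$ are arbitrary distributions on $[m]$. Can a good choice of the $P_i$ improve~\eqref{eq:source} for all users at once? Can a bad choice make it much worse? Both questions concern the \emph{total leakage}
\[
\LL=\sum_{i=1}^n I(Y_i;\Z).
\]
Counting histograms gives only $\LL\le\log\binom{n+m-1}{m-1}$, which is unbounded in $n$. We show that $\LL$ is determined, up to a universal factor, by the covariance matrix $\Sigma=\sum_i\Sigma_i$ of the histogram, where $\Sigma_i$ is the contribution of user $i$. Table~\ref{table} lists the results.

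\begin{table}[t]
\centering
\caption{Results for independent users on $m$ symbols.}\label{table}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lll}
\toprule
\textbf{Setting}&\textbf{Result}&\\
\midrule
Any $P_1,\dots,P_n$&$\LL\ge\Psi/2$, from a bound for each user&Theorem~\ref{thm:lower}\\
Any $P_1,\dots,P_n$&$\LL\le\min\{24\Psi,\,4(m-1)\}$&Theorem~\ref{thm:upper}\\
Connectivity $\kappa>0$&$\sum_i\bigl|I(Y_i;\Z)-\frac12\Tr(\Sigma_i\Sigma^+)\bigr|=O(\kappa^{-1/13})(m-1)$&Theorem~\ref{thm:sharp}\\
An example with large $\kappa$&$I(Y_1;\Z)\to\log2$ while $\Tr(\Sigma_1\Sigma^+)\to0$&Theorem~\ref{thm:example}\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize Note: $\Psi$ and $\kappa$ are given in Definition~\ref{def}, and $\Sigma^+$ is the pseudoinverse.}
\end{table}

Our contributions are the following.
\begin{enumerate}
\item We prove a non-asymptotic lower bound on each user's leakage, and show that its sum is tight up to a universal factor for every population. In particular, the average user leaks at most $4(m-1)/n$ nats, with or without a blanket. This answers the question of~\cite{SCW} for the average user.
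\item We show that $\LL/(m-1)\to1/2$ as the connectivity $\kappa$ of the population grows. So the constant in~\eqref{eq:source} cannot be improved on average by any well-connected population, and all such populations attain it. The connectivity may grow arbitrarily slowly compared with $m$.
\item We construct populations of arbitrarily large connectivity in which one user is almost fully exposed, although the covariance formula predicts vanishing leakage. Summing over users is therefore essential.
\end{enumerate}

Section~\ref{sec:background} fixes notation and reviews earlier work. Section~\ref{sec:general} treats arbitrary populations, and Section~\ref{sec:sharp} treats well-connected ones. Section~\ref{sec:discussion} gives the example, and Section~\ref{sec:conclusion} concludes. Three lemmas used in Section~\ref{sec:sharp} are proved in the appendices.

\section{Background}\label{sec:background}

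\subsection{The General Shuffle-Only Setting}

Logarithms are natural, $m\ge2$, and constants in $O(\cdot)$ are universal. For a matrix $B$ and a scalar $u$, we write $B+u$ for $B+u\,\mathrm{Id}$.

A \emph{population} is a finite list of independent messages $Y_i\sim P_i$ in $[m]$. The output is $\Z=(Y_{\sigma(j)})_{j=1}^n$, for an independent uniform permutation $\sigma$. Given the histogram $S=\sum_i e_{Y_i}$, the list $\Z$ is independent of the messages. Hence $I(Y_i;\Z)=I(Y_i;S)$.

The vector $\xi_{ia}=e_a-P_i$ satisfies $|\xi_{ia}|^2\le2$. Put $\Sigma_i=\sum_aP_i(a)\xi_{ia}\xi_{ia}^\top$ and $\Sigma=\sum_i\Sigma_i$. Since $x^\top\Sigma_ix=\mathrm{Var}(x_{Y_i})\le(\max x-\min x)^2/4$, we have $\Sigma_i\preceq\frac12\mathrm{Id}$. Moreover, $\Sigma$ is a weighted graph Laplacian:
\begin{equation}\label{eq:lap}
x^\top\Sigma x=\sum_{a<b}c_{ab}(x_a-x_b)^2,\qquad c_{ab}=\sum_iP_i(a)P_i(b).
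\end{equation}

\begin{definition}\label{def}
Let $\psi(x)=x\log(1+1/x)=\int_0^1\frac{x}{x+s}\,ds$, with $\psi(0)=0$, and let $\Psi=\Tr\psi(\Sigma)$. The \emph{connectivity} of the population is
\[
\kappa=\min_{\emptyset\ne B\subsetneq[m]}\mathrm{Var}\Bigl(\sum_{a\in B}S(a)\Bigr)=\min_{\emptyset\ne B\subsetneq[m]}\ \sum_{a\in B,\,b\notin B}c_{ab}.
\]
\end{definition}

In the setting of~\eqref{eq:source}, $\kappa$ is proportional to $n$.

\subsection{Related Work}

The closest work after~\cite{SCW} is that of Shvets~\cite{Shvets}. For two user types with full support on a fixed alphabet, each forming a positive fraction of the population, he finds the leading term of the leakage of a uniform bit. It is a quadratic form in $\Sigma^+$. The role of this matrix is thus known in that regime. Our results need no condition on the supports, the number of types or the alphabet size.

The law of $\Z$ is a permutation mixture. Its divergence from an i.i.d.\ law is studied in~\cite{TP,HNW,LH}. The law of $S$ is a Poisson multinomial distribution. The central limit theorems of~\cite{DDKT,DKS} for such laws need the smallest nontrivial eigenvalue of $\Sigma$ to exceed a polynomial in $m$. Their total variation errors also do not control a sum of $n$ small mutual informations.

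For real summands with densities, the inequality of Artstein, Ball, Barthe and Naor~\cite{ABBN} implies $\sum_iI(X_i;\sum_jX_j)\ge1/2$. Theorem~\ref{thm:lower} is a lattice counterpart. Fradelizi, Gavalakis and Rapaport~\cite{FGR} give a lattice version for a class of i.i.d.\ log-concave vectors, with errors that depend on the dimension. For users supported on two symbols, the identity $\sum_i\Tr(\Sigma_i\Sigma^+)=m-1$ is Foster's theorem on effective resistances~\cite{Foster}. Theorem~\ref{thm:sharp} can be read as Foster's theorem for mutual information.

Several tools are borrowed. Bounding relative entropy by integrating a Cram\'er--Rao-type inequality appears in~\cite{NS}. Revealing a random subset of the variables is a standard device~\cite{Montanari}. So are Fourier bounds on point probabilities and their combination with exponential tilting~\cite{MMR,BH}. Lemma~\ref{lem:cut} is in the spirit of~\cite{LOG}. The main additional step is a folding argument on the torus, which keeps the Fourier estimates accurate per symbol in every dimension.

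\subsection{An Example without a Blanket}

Take one user for each pair of symbols, uniform on that pair, so that $n=\binom m2$. The support of any other user misses one of the target's two symbols, and so does the blanket of any set of other users. The blanket reduction~\cite[Theorem~10]{SCW} therefore gives only the trivial bound $\log2$. Here $\kappa=(m-1)/4$, so Theorem~\ref{thm:sharp} and symmetry show that each user leaks $(1+o(1))/m$ nats. This is the value suggested by~\eqref{eq:source}.

\section{Analysis of Arbitrary Populations}\label{sec:general}

\subsection{A Lower Bound for Every User}

\begin{theorem}\label{thm:lower}
For every population and every user $i$,
\[
I(Y_i;\Z)\ \ge\ \ell_i:=\frac12\int_0^1\Tr\bigl[\Sigma_i(\Sigma+s)^{-1}\bigr]\,ds.
\]
Consequently, $\LL\ge\sum_i\ell_i=\Psi/2$.
\end{theorem}

\begin{proof}
Fix $a$ with $P_i(a)>0$ and write $\xi=\xi_{ia}$. Let $p_0$ be the law of $S$, let $p_1$ be its law given $Y_i=a$, and let $p_t=(1-t)p_0+tp_1$. Taylor's formula for $t\mapsto\KL(p_t\Vert p_0)$ gives
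\[
\KL(p_1\Vert p_0)=\int_0^1(1-t)J(t)\,dt,\qquad J(t)=\sum_{z:\,p_0(z)>0}\frac{(p_1(z)-p_0(z))^2}{p_t(z)}.
\]

\para{Bounding $J(t)$.}
Let $0<t<1$. The covariance of $p_t$ is
\[
\Sigma-t\Sigma_i+t(1-t)\xi\xi^\top\preceq B_t:=\Sigma+2t(1-t).
\]
The means of $p_1$ and $p_0$ differ by $\xi$. By Cauchy--Schwarz, $(x^\top\xi)^2\le J(t)\,x^\top B_tx$ for every $x$. Taking $x=B_t^{-1}\xi$ gives $J(t)\ge\xi^\top B_t^{-1}\xi$.

\para{Averaging.}
Average over $a\sim P_i$ and use $B_t=B_{1-t}$. Then
\[
I(Y_i;S)\ge\int_0^1(1-t)\Tr(\Sigma_iB_t^{-1})\,dt=\int_0^{1/2}\Tr(\Sigma_iB_t^{-1})\,dt.
\]
Since $B_t\preceq\Sigma+2t$, the last integral is at least $\ell_i$.
\end{proof}

\para{Interpretation.}
Suppose $P_1=P$ and all other users follow $Q$, with $P\ll Q$ fixed. Then $2n\ell_1\to\sum_aP(a)(1-P(a))/Q(a)$. Thus $\ell_1$ has the exact leading term found in~\cite[Theorem~5]{SCW}.

\subsection{A Matching Upper Bound}

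Write $\Delta_u(\Sigma)=\log\det(\Sigma+u)$. Adding an independent uniform point of $[0,1]^m$ to $S$ gives a vector with differential entropy $H(S)$ and covariance $\Sigma+1/12$. Since Gaussians maximize entropy,
\begin{equation}\label{eq:maxent}
H(S)\le\frac m2\log(2\pi e)+\frac12\Delta_u(\Sigma)\qquad(u\ge1/12).
\end{equation}
We will reverse this inequality up to an error. To pay that error once rather than $n$ times, we remove many users simultaneously. For a set $A$ of users, let $S_A$ be their histogram and $\Sigma_A$ its covariance.

\begin{lemma}[Thinning]\label{lem:thin}
Let $A$ contain each user independently with probability $p\in(0,1)$. For $u>0$, put $\gamma_u=(1+2u)\log(1+\frac1{2u})\le1+\frac1{2u}$. Then
\begin{align}
(1-p)\LL&\le H(S)-\E_AH(S_A),\label{eq:thin1}\\
\E_A\Delta_u(\Sigma_A)&\ge\Delta_u(\Sigma)-\gamma_um\log(1/p).\label{eq:thin2}
\end{align}
\end{lemma}

\begin{proof}
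For fixed $A$, independence gives
\[
H(S)-H(S_A)=I\bigl((Y_i)_{i\notin A};S\bigr)\ge\sum_{i\notin A}I(Y_i;S).
\]
Averaging proves~\eqref{eq:thin1}.

Let $f(p)=\E_A\Delta_u(\Sigma_A)$ and $N_i=(\Sigma_A+u)^{-1/2}\Sigma_i(\Sigma_A+u)^{-1/2}$. Differentiating the product measure gives
\[
pf'(p)=\E_A\sum_{i\in A}\bigl[\Delta_u(\Sigma_A)-\Delta_u(\Sigma_A-\Sigma_i)\bigr]=-\E_A\sum_{i\in A}\log\det(\mathrm{Id}-N_i).
\]
For $i\in A$ we have $\Sigma_A+u\succeq(1+2u)\Sigma_i$, so the eigenvalues of $N_i$ lie in $[0,\frac1{1+2u}]$. On this interval $-\log(1-x)\le\gamma_ux$, by convexity. Since $\sum_{i\in A}\Tr N_i\le m$, we get $f'(p)\le\gamma_um/p$. Integrating from $p$ to $1$ proves~\eqref{eq:thin2}.
\end{proof}

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with arc-length distance $d_{\mathbb T}$. For any Laplacian $\Sigma$ with weights $c_{ab}\ge0$, define
\[
\En(\phi)=\sum_{a<b}c_{ab}\bigl(1-\cos(\phi_a-\phi_b)\bigr),\qquad W(\Sigma)=\frac1{(2\pi)^m}\int_{\mathbb T^m}e^{-\En(\phi)}\,d\phi.
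\]

\begin{lemma}[Folding once]\label{lem:fold}
Every population satisfies $\max_z\Pr[S=z]\le W(\Sigma)$. Every Laplacian satisfies
\begin{equation}\label{eq:fold}
W(\Sigma)\le\int_{[-1/2,1/2]^m}e^{-2x^\top\Sigma x}\,dx\le e^{m/4}(\pi/2)^{m/2}e^{-\Delta_{1/2}(\Sigma)/2}.
\end{equation}
\end{lemma}

\begin{proof}
The characteristic function of $e_{Y_i}$ has squared modulus $1-2\sum_{a<b}P_i(a)P_i(b)(1-\cos(\phi_a-\phi_b))$. Hence that of $S$ has modulus at most $e^{-\En(\phi)}$. Fourier inversion gives the first claim.

Put $x_a=d_{\mathbb T}(\phi_a,0)/\pi-1/2$. If $\phi$ is uniform on the torus, then $x$ is uniform on the cube. Also
\[
1-\cos(\phi_a-\phi_b)\ge\frac2{\pi^2}d_{\mathbb T}(\phi_a,\phi_b)^2\ge2(x_a-x_b)^2.
\]
This proves the first inequality in~\eqref{eq:fold}. For the second, multiply the integrand by $e^{m/4-|x|^2}$, which is at least $1$ on the cube, and integrate over $\mathbb R^m$.
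\end{proof}

\begin{lemma}[Gluing]\label{lem:glue}
Fix $\alpha,\beta,\kappa_0\ge0$. Suppose $\LL\le\alpha m+\beta$ for all populations with $\kappa\ge\kappa_0$, on all alphabets. Then these populations satisfy $\LL\le\alpha(m-1)$.
\end{lemma}

\begin{proof}
Take $r$ independent copies of the population, on alphabets that share one symbol and are otherwise disjoint. There are $r(m-1)+1$ symbols. Every nontrivial cut splits some copy, so the connectivity is at least $\kappa_0$. Each copy has exactly $n$ messages, so its histogram can be read from the combined one. The total leakage is therefore $r\LL$. Apply the hypothesis, divide by $r$, and let $r\to\infty$.
\end{proof}

\begin{theorem}\label{thm:upper}
Every population satisfies $\LL\le4(m-1)$. With $v_a=\mathrm{Var}(S(a))$, it also satisfies
\[
\LL\le12\sum_{a}\psi(v_a)\le24\Psi.
\]
\end{theorem}

\begin{proof}
Take $p=1/4$ and $u=1/2$, so that $\gamma_u=2\log2$. Lemma~\ref{lem:fold} gives $H(S_A)\ge-\log W(\Sigma_A)$. Combining this with~\eqref{eq:maxent}, \eqref{eq:thin2} and~\eqref{eq:fold},
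\begin{equation}\label{eq:3m}
H(S)-\E_AH(S_A)\le m\Bigl(\log\pi+\frac34+2(\log2)^2\Bigr)\le3m.
\end{equation}
By~\eqref{eq:thin1}, $\LL\le4m$. Lemma~\ref{lem:glue} improves this to $4(m-1)$.

\para{Symbols with large variance.}
Let $B=\{a:v_a>1\}$. Merge all other symbols into one, and let $\tilde S$ be the resulting histogram. Then
\[
H(S)\le H(\tilde S)+\sum_{a\notin B}H(S(a)),\qquad H(S_A)\ge H(\tilde S_A).
\]
If $B\neq\emptyset$, the merged alphabet has at most $2|B|$ symbols. As $\psi(v_a)\ge\log2$ on $B$, \eqref{eq:3m} gives
\[
H(\tilde S)-\E_AH(\tilde S_A)\le6|B|\le9\sum_{a\in B}\psi(v_a).
\]
If $B=\emptyset$, all these terms vanish.

\para{Symbols with small variance.}
Let $a\notin B$, and subtract from each indicator $\mathbf 1[Y_i=a]$ its more likely value. This writes $S(a)$ as a constant plus $N_+-N_-$. Here $N_\pm$ are nonnegative integer variables whose means sum to $\sum_i\min\{P_i(a),1-P_i(a)\}\le2v_a$. A nonnegative integer variable with mean $x$ has entropy at most $\log(1+x)+\psi(x)$, the entropy of the geometric law. This function is concave and increasing, so
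\[
H(S(a))\le2\log(1+v_a)+2\psi(v_a)\le5\psi(v_a),
\]
where we used $\psi(v_a)\ge v_a\log2$. Now~\eqref{eq:thin1} gives $\frac34\LL\le9\sum_a\psi(v_a)$.

\para{Comparison with $\Psi$.}
By~\eqref{eq:lap}, $\Sigma\preceq2\,\mathrm{Diag}(v)$. Hence
\[
\Tr[\Sigma(\Sigma+s)^{-1}]\ge\sum_a\frac{v_a}{2v_a+s}\ge\frac12\sum_a\frac{v_a}{v_a+s}.
\]
Integrating over $s\in(0,1)$ gives $\sum_a\psi(v_a)\le2\Psi$.
\end{proof}

\begin{example}\label{ex:tree}
Place one user on each edge of a tree on $[m]$, uniform on the two endpoints. Removing leaves one at a time recovers every message from $S$, so $\LL=(m-1)\log2$. The constant $4$ therefore cannot be lowered below $\log2$. In particular, it cannot be replaced by the constant $1/2$ of~\eqref{eq:source}.
\end{example}

\subsection{Position Leakage}

Let $K_i=\sigma^{-1}(i)$ be the position of user $i$, and let $\bar P=\frac1n\sum_iP_i$. The limit $\KL(P\Vert Q)$ in~\cite[Theorem~4]{SCW} has the following heterogeneous form.

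\begin{corollary}
For every population, $I(K_i;\Z)\ge\KL(P_i\Vert\bar P)$ for all $i$, and
\[
\sum_i\bigl[I(K_i;\Z)-\KL(P_i\Vert\bar P)\bigr]\le\LL\le4(m-1).
\]
\end{corollary}

\begin{proof}
By symmetry, $I(K_i;\Z)$ is the divergence of the law of $\Z$ given $K_i=1$ from the law of $\Z$. Keeping only the first coordinate proves the first claim.

Given $(Y_i,\Z)$, the position $K_i$ is uniform on $S(Y_i)$ places. As in~\cite[Eq.~(2)]{SCW}, the chain rule then gives
\[
I(K_i;\Z)=I(Y_i;\Z)-H(P_i)+\E\log\frac n{S(Y_i)}.
\]
The last terms sum to $n$ times the expected entropy of the probability vector $S/n$. By concavity this is at most $nH(\bar P)$. Finally, $nH(\bar P)-\sum_iH(P_i)=\sum_i\KL(P_i\Vert\bar P)$.
\end{proof}

\section{Analysis of Well-Connected Populations}\label{sec:sharp}

The tree in Example~\ref{ex:tree} has $\kappa=1/4$. We now show that large connectivity restores the constant $1/2$, whatever the size of the alphabet.

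\begin{theorem}\label{thm:sharp}
There is a universal constant $C$ such that every population with $\kappa>0$ satisfies
\begin{equation}\label{eq:sharp}
\frac{m-1}2\bigl(1-4\kappa^{-1/2}\bigr)\ \le\ \frac\Psi2\ \le\ \LL\ \le\ \frac{m-1}2\bigl(1+C\kappa^{-1/13}\bigr)
\end{equation}
and
\begin{equation}\label{eq:l1}
\sum_{i=1}^n\Bigl|I(Y_i;\Z)-\frac12\Tr(\Sigma_i\Sigma^+)\Bigr|\le C\kappa^{-1/13}(m-1).
\end{equation}
\end{theorem}

Large connectivity does not exclude small eigenvalues, as a long cycle shows. We count them softly by
\[
\nu_u(\Sigma)=\Tr\bigl[u(\Sigma+u)^{-1}\bigr],
\]
which is nondecreasing in $u$. The next two lemmas are proved in Appendix~\ref{app:nu}.

\begin{lemma}\label{lem:cut}
If $\kappa>0$, then $\nu_u(\Sigma)\le1+2m\sqrt{u/\kappa}$ for all $u>0$.
\end{lemma}

\begin{lemma}\label{lem:stable}
Let $p\in[1/2,1]$, $u>0$ and $\epsilon\ge0$. Suppose a random positive semidefinite matrix $\tilde\Sigma$ satisfies
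\[
\E\tilde\Sigma\preceq e^\epsilon p\Sigma,\qquad\E\Delta_u(\tilde\Sigma)\ge\Delta_u(\Sigma)+m\log p-\epsilon m.
\]
Then $\E\nu_u(\tilde\Sigma)\le5\nu_u(\Sigma)+3\epsilon m$.
\end{lemma}

The main ingredient, proved in Appendix~\ref{app:entropy}, says that~\eqref{eq:maxent} is tight up to a small error per symbol when few eigenvalues are small.

\begin{lemma}[Entropy of the histogram]\label{lem:entropy}
For every population and every $u\ge16$,
\[
H(S)\ge\frac m2\log(2\pi e)+\frac12\Delta_u(\Sigma)-O\Bigl(\bigl(\nu_u(\Sigma)+mu^{-1/4}\bigr)\log u\Bigr).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\para{The lower bound.}
By Lemma~\ref{lem:cut},
\[
\Psi=\int_0^1\bigl(m-\nu_s(\Sigma)\bigr)\,ds\ge m-1-2m\kappa^{-1/2}.
\]
Now use $m\le2(m-1)$ and Theorem~\ref{thm:lower}.

\para{The upper bound.}
Since $\kappa>0$, the matrix $\Sigma$ has rank $m-1$. So the numbers $g_i=\frac12\Tr(\Sigma_i\Sigma^+)$ sum to $(m-1)/2$. For $\kappa<2^{12}$, the remaining claims thus follow from Theorem~\ref{thm:upper}.

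Fix $\kappa_0\ge2^{12}$ and consider any population with $\kappa\ge\kappa_0$. Set
\[
u=\kappa_0^{2/3},\qquad\delta=\kappa_0^{-1/12}\le\tfrac12,\qquad p=1-\delta,
\]
so that $u^{-1/4}=\sqrt{u/\kappa_0}=\delta^2$. By~\eqref{eq:thin2}, Lemma~\ref{lem:stable} applies to $\Sigma_A$ with $\epsilon=1/u$. Together with Lemma~\ref{lem:cut}, it gives $\E_A\nu_u(\Sigma_A)=O(1+m\delta^2)$. Apply~\eqref{eq:maxent} to $S$ and Lemma~\ref{lem:entropy} to each $S_A$. Lemma~\ref{lem:thin} then yields
\[
\delta\LL\le\frac{\gamma_um}2\log\frac1{1-\delta}+O\bigl((1+m\delta^2)\log\kappa_0\bigr).
\]
Dividing by $\delta$,
\[
\LL\le m\Bigl(\frac12+O(\delta\log\kappa_0)\Bigr)+O(\delta^{-1}\log\kappa_0).
\]
Lemma~\ref{lem:glue} removes the last term and replaces $m$ by $m-1$. Take $\kappa_0=\kappa$ and note that $\kappa^{-1/12}\log\kappa=O(\kappa^{-1/13})$. This proves~\eqref{eq:sharp}.

\para{The individual terms.}
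Both $I(Y_i;\Z)$ and $g_i$ are at least $\ell_i$, the latter because the range of $\Sigma_i$ lies in that of $\Sigma$. The left side of~\eqref{eq:l1} is therefore at most
\[
\Bigl(\LL-\frac\Psi2\Bigr)+\Bigl(\frac{m-1}2-\frac\Psi2\Bigr).
\]
Both terms are bounded by~\eqref{eq:sharp}, and enlarging $C$ finishes the proof.
\end{proof}

\section{Discussion}\label{sec:discussion}

It is natural to ask whether the approximation in~\eqref{eq:l1} holds for each user separately, at least up to a constant factor. It does not.

\begin{theorem}\label{thm:example}
For every integer $k\ge1$ there are a constant $C_k$ and a sequence of populations with $m\to\infty$ and $\kappa\ge k/2$, in which $Y_1$ is uniform on two symbols and
\[
\Tr(\Sigma_1\Sigma^+)\le C_k\frac{(\log m)^2}m,\qquad I(Y_1;\Z)\to\log2.
\]
\end{theorem}

\begin{proof}
Join two symbols $a,b$ by $N\ge2$ internally disjoint paths, each with $d=\lceil2^{k+1}\log N\rceil$ edges. Then $m=2+N(d-1)$. On each edge place $k$ users, uniform on its endpoints. Let user~1 be an additional user, uniform on $\{a,b\}$.

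\para{The covariance.}
Each path edge has weight $k/4$, and each cut contains at least two such edges. Hence $\kappa\ge k/2$. Cauchy--Schwarz along each path gives
\[
x^\top\Sigma x\ge\frac{kN}{4d}(x_a-x_b)^2=\frac{kN}d\,x^\top\Sigma_1x.
\]
Since $\Sigma_1$ has rank one, $\Tr(\Sigma_1\Sigma^+)\le d/(kN)\le C_k(\log m)^2/m$.

\para{The attack.}
Number the edges of one path starting from $a$. Let $F_j$ count the users on edge $j$ who choose its endpoint on the side of $a$. The $F_j$ are independent $\mathrm{Bin}(k,1/2)$ variables. The symbol between edges $j$ and $j+1$ has count $k-F_j+F_{j+1}$, so $S$ determines $F_1-\min_jF_j$. This equals $F_1$ except with probability $(1-2^{-k})^d\le N^{-2}$.

With probability at least $1-1/N$, the observer thus obtains $F_1$ on all $N$ paths. Subtracting these values from $S(a)$ leaves $\mathbf 1[Y_1=a]$. Fano's inequality gives $I(Y_1;\Z)\to\log2$ as $N\to\infty$.
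\end{proof}

The attack exploits the boundary of the support of $S$, which second moments do not describe. By Theorem~\ref{thm:sharp}, such effects contribute a vanishing share of the total as $\kappa\to\infty$.

Theorem~\ref{thm:upper} also applies when independent inputs $X_i$ pass through local randomizers, possibly different ones, with outputs in $[m]$. Data processing gives $\sum_iI(X_i;\Z)\le4(m-1)$, whatever the local privacy parameters. This bound concerns an adversary who knows the input distributions but not the other users' inputs.

\section{Conclusion}\label{sec:conclusion}

For independent users, the total leakage of a shuffle is within a universal factor of $\Psi$. For well-connected populations it equals $(m-1)/2$ to first order. The i.i.d.\ formula of~\cite{SCW} thus describes the average user of every such population, and none of them improves on its leading term. Two questions remain open.
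\begin{itemize}
\item \textbf{Optimal constants.} The supremum of $\LL/(m-1)$ lies between $\log2$ and $4$, and we do not know its value. We have not tried to optimize the exponent $1/13$.
\item \textbf{A prescribed user.} By Theorem~\ref{thm:example}, the ratio $I(Y_1;\Z)/\ell_1$ can be of order at least $m/(\log m)^2$. Which efficiently computable quantity determines one user's leakage up to a universal factor?
\end{itemize}

\begin{thebibliography}{99}
\bibitem{Prochlo} A. Bittau \emph{et al.}, ``Prochlo: Strong privacy for analytics in the crowd,'' in \emph{Proc. SOSP}, 2017.
\bibitem{Cheu} A. Cheu, A. Smith, J. Ullman, D. Zeber, and M. Zhilyaev, ``Distributed differential privacy via shuffling,'' in \emph{Proc. EUROCRYPT}, 2019.
\bibitem{SCW} P. Su, H. Cheng, and P. Wang, ``Mutual information bounds in the shuffle model,'' arXiv:2511.15051, 2025.
\bibitem{Balle} B. Balle, J. Bell, A. Gasc\'on, and K. Nissim, ``The privacy blanket of the shuffle model,'' in \emph{Proc. CRYPTO}, 2019.
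\bibitem{Shvets} A. Shvets, ``Fixed-composition shuffle asymptotics in the full-support Gaussian regime,'' arXiv:2602.09029, 2026.
\bibitem{TP} J. Tang and Y. Polyanskiy, ``Capacity of noisy permutation channels,'' \emph{IEEE Trans. Inf. Theory}, 2023.
\bibitem{HNW} Y. Han and J. Niles-Weed, ``Approximate independence of permutation mixtures,'' arXiv:2408.09341.
\bibitem{LH} Y. Liang and Y. Han, ``Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions,'' arXiv:2509.12584.
\bibitem{DDKT} C. Daskalakis, A. De, G. Kamath, and C. Tzamos, ``A size-free CLT for Poisson multinomials and its applications,'' in \emph{Proc. STOC}, 2016.
\bibitem{DKS} I. Diakonikolas, D. M. Kane, and A. Stewart, ``The Fourier transform of Poisson multinomial distributions and its algorithmic applications,'' in \emph{Proc. STOC}, 2016.
\bibitem{ABBN} S. Artstein, K. Ball, F. Barthe, and A. Naor, ``Solution of Shannon's problem on the monotonicity of entropy,'' \emph{J. Amer. Math. Soc.}, 2004.
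\bibitem{FGR} M. Fradelizi, L. Gavalakis, and M. Rapaport, ``On the monotonicity of discrete entropy for log-concave random vectors on $\mathbb Z^d$,'' arXiv:2401.15462.
\bibitem{Foster} R. M. Foster, ``The average impedance of an electrical network,'' in \emph{Reissner Anniversary Volume}, 1949.
\bibitem{NS} T. Nishiyama and I. Sason, ``On relations between the relative entropy and $\chi^2$-divergence, generalizations and applications,'' \emph{Entropy}, 2020.
\bibitem{Montanari} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, 2008.
\bibitem{MMR} M. Madiman, J. Melbourne, and C. Roberto, ``Bernoulli sums and R\'enyi entropy inequalities,'' arXiv:2103.00896.
\bibitem{BH} A. Barvinok and J. A. Hartigan, ``Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes,'' \emph{Adv. Appl. Math.}, 2010.
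\bibitem{LOG} R. Lyons and S. Oveis Gharan, ``Sharp bounds on random walk eigenvalues via spectral embedding,'' \emph{Int. Math. Res. Not.}, 2018.
\end{thebibliography}

\appendices

\section{Proofs of Lemmas~\ref{lem:cut} and~\ref{lem:stable}}\label{app:nu}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
Fix a symbol $a$ and let $f=(\Sigma+u)^{-1}e_a$, so that $f^\top(\Sigma+u)f=f_a>0$. Sort the entries as $f_{(1)}\ge\dots\ge f_{(m)}$, with gaps $t_j=f_{(j)}-f_{(j+1)}$. The squared difference of two entries is at least the sum of the squared gaps between them. Each gap is crossed by weight at least $\kappa$. Hence $f^\top\Sigma f\ge\kappa\sum_jt_j^2$.

For $1\le k\le m$, Cauchy--Schwarz gives
\[
f_a\le f_{(k)}+\sum_{j<k}t_j\le\frac{|f|}{\sqrt k}+\sqrt{\frac{k-1}\kappa f^\top\Sigma f}\le\sqrt{\Bigl(\frac1{uk}+\frac{k-1}\kappa\Bigr)f_a}.
\]
Thus $uf_a\le1/k+u(k-1)/\kappa$. For $k=\min\{m,\lceil\sqrt{\kappa/u}\,\rceil\}$, this is at most $1/m+2\sqrt{u/\kappa}$. Sum over $a$.
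\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Comparing eigenvalue by eigenvalue, every positive semidefinite matrix satisfies
\[
\nu_u\log2\le\Delta_{2u}-\Delta_u,\qquad\Delta_{4u}-\Delta_u\le3\nu_u.
\]
Since $\E\tilde\Sigma+2u\preceq e^\epsilon p(\Sigma+4u)$, concavity of $\log\det$ gives $\E\Delta_{2u}(\tilde\Sigma)\le\Delta_{4u}(\Sigma)+m\log p+\epsilon m$. Subtracting the assumed bound on $\E\Delta_u(\tilde\Sigma)$ yields $(\log2)\,\E\nu_u(\tilde\Sigma)\le3\nu_u(\Sigma)+2\epsilon m$.
\end{proof}

\section{Proof of Lemma~\ref{lem:entropy}}\label{app:entropy}

We first sharpen Lemma~\ref{lem:fold} by folding the circle onto a short interval, where the cosine is nearly quadratic. The cost is the entropy of the labels that record which arc each coordinate came from.

\begin{lemma}[Folding many times]\label{lem:fine}
For every Laplacian $\Sigma$ and every $u\ge16$,
\[
\log W(\Sigma)\le-\frac m2\log(2\pi)-\frac12\Delta_u(\Sigma)+O\Bigl(\bigl(\nu_u(\Sigma)+mu^{-1/4}\bigr)\log u\Bigr).
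\]
\end{lemma}

\begin{proof}
Let $\phi$ have density proportional to $e^{-\En}$ on $\mathbb T^m$, and let $h$ denote differential entropy. Then
\begin{equation}\label{eq:gibbs}
\log W(\Sigma)=h(\phi)-\E\En(\phi)-m\log(2\pi).
\end{equation}

\para{The mean of $\En$.}
Apply the first inequality in~\eqref{eq:fold} to $\Sigma/2$, and use $\En(x)\le x^\top\Sigma x$. This gives $W(\Sigma/2)\le(2\pi)^mW(\Sigma)$. By Jensen's inequality,
\[
\E\En(\phi)\le2\log\E e^{\En(\phi)/2}=2\log\frac{W(\Sigma/2)}{W(\Sigma)}\le4m.
\]
With $\rho_{ab}=\E\,d_{\mathbb T}(\phi_a,\phi_b)$, it follows that $\sum_{a<b}c_{ab}\rho_{ab}^2\le\frac{\pi^2}2\E\En(\phi)\le20m$.

\para{Grouping the symbols.}
Join $a$ and $b$ when $\rho_{ab}\le r:=u^{-3/8}$. Let $f_1,\dots,f_N$ be the indicators of the connected components, scaled to unit length. They are orthonormal, and
\[
\sum_jf_j^\top\Sigma f_j\le2\sum_{a<b:\ \rho_{ab}>r}c_{ab}\le\frac{40m}{r^2}.
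\]
Evaluate $\mathrm{Id}\preceq u(\Sigma+u)^{-1}+\Sigma/u$ on each $f_j$ and sum. We obtain $N\le\nu_u(\Sigma)+40mu^{-1/4}$.

\para{The entropy of the labels.}
Let $q=\lceil u^{1/8}\rceil$ and $\eta=\pi/q$. The multiples of $\eta$ cut $\mathbb T$ into $2q$ arcs. Let $V_a$ be the arc containing $\phi_a$. The law of $\phi$ is invariant under a common rotation of all coordinates. A uniformly rotated arc of length $t$ contains a cut point with probability at most $t/\eta$. Hence $\Pr[V_a\ne V_b]\le\rho_{ab}/\eta$.

For a joined pair this probability is at most $u^{-1/4}\le1/2$, so Fano's inequality gives $H(V_a\mid V_b)=O(u^{-1/4}\log u)$. The chain rule along a spanning forest now yields
\begin{equation}\label{eq:labels}
H(V)\le N\log(2q)+O(mu^{-1/4}\log u)=O\Bigl(\bigl(\nu_u(\Sigma)+mu^{-1/4}\bigr)\log u\Bigr).
\end{equation}

\para{Folding.}
Let $F_a\in[0,\eta]$ be the distance from $\phi_a$ to the nearest multiple of $2\eta$. This map is an isometry on each arc, so
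\[
h(\phi)=H(V)+h(F\mid V)\le H(V)+h(F).
\]
It also satisfies $|F_a-F_b|\le\min\{\eta,d_{\mathbb T}(\phi_a,\phi_b)\}$. Put $\beta=1-\eta^2/12>3/4$. The function $1-\cos t$ increases on $[0,\pi]$ and is at least $\beta t^2/2$ on $[0,\eta]$. Therefore
\[
\En(\phi)\ge\frac\beta2F^\top\Sigma F\ge\frac\beta2F^\top(\Sigma+1)F-\frac{m\eta^2}2.
\]
The divergence of $F$ from the centered Gaussian with precision matrix $\beta(\Sigma+1)$ is nonnegative, which means
\[
h(F)-\frac\beta2\E\bigl[F^\top(\Sigma+1)F\bigr]\le\frac m2\log\frac{2\pi}\beta-\frac12\Delta_1(\Sigma).
\]
Substituting these three bounds into~\eqref{eq:gibbs},
\[
\log W(\Sigma)\le-\frac m2\log(2\pi)-\frac12\Delta_1(\Sigma)+H(V)+O(m\eta^2).
\]
The lemma follows from~\eqref{eq:labels}, from $\eta^2=O(u^{-1/4})$, and from
\[
\Delta_u(\Sigma)-\Delta_1(\Sigma)=\int_1^u\nu_s(\Sigma)\,\frac{ds}s\le\nu_u(\Sigma)\log u.\qedhere
\]
\end{proof}

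The bound $H(S)\ge-\log W(\Sigma)$ now falls short of Lemma~\ref{lem:entropy} by $m/2$. We recover this term by tilting the population towards the observed histogram.

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
For $\theta\in\mathbb R^m$, define
\[
\Lambda_i(\theta)=\log\sum_aP_i(a)e^{\theta^\top\xi_{ia}}\ge0,\qquad P_i^\theta(a)=P_i(a)e^{\theta^\top\xi_{ia}-\Lambda_i(\theta)}.
\]
Let $\Sigma^\theta$ and $c^\theta_{ab}$ be the covariance and weights of the population $(P_i^\theta)_i$. Applying Lemma~\ref{lem:fold} to that population gives, for all $z$ and $\theta$,
\[
\Pr[S=z]\,\exp\Bigl(\theta^\top(z-\E S)-\sum_i\Lambda_i(\theta)\Bigr)\le W(\Sigma^\theta).
\]
We may therefore let $\theta$ depend on $z$. Put $M=(\Sigma+u)^{-1}$, and from now on let $\theta=M(S-\E S)$. Taking logarithms and expectations,
\begin{equation}\label{eq:tilt}
H(S)\ge\Tr(\Sigma M)-\sum_i\E\Lambda_i(\theta)-\E\log W(\Sigma^\theta).
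\end{equation}

\para{The cost of the tilt.}
Fix $x$ with $|x|\le3$. Then $x^\top\theta=\sum_j(Mx)^\top\xi_{jY_j}$ is a sum of independent centered terms, each at most $5/u$ in absolute value. Its variance is $x^\top M\Sigma Mx\le x^\top Mx\le9/u$. From $e^t\le1+t+\frac12t^2e^{|t|}$ we get
\begin{equation}\label{eq:mgf}
\E e^{x^\top\theta}\le\exp\Bigl(\tfrac12e^{5/u}x^\top Mx\Bigr)\le1+\Bigl(\tfrac12+O(1/u)\Bigr)x^\top Mx.
\end{equation}
Taking $x=\xi_{ia}$ and using $\log t\le t-1$,
\[
\E\Lambda_i(\theta)\le\Bigl(\tfrac12+O(1/u)\Bigr)\Tr(\Sigma_iM)=O(1/u).
\]
Since $\Tr(\Sigma M)=m-\nu_u(\Sigma)$, summing over $i$ gives
\begin{equation}\label{eq:half}
\Tr(\Sigma M)-\sum_i\E\Lambda_i(\theta)\ge\frac{m-\nu_u(\Sigma)}2-O(m/u).
\end{equation}

\para{The tilted covariance.}
The tilted weights are
\[
c^\theta_{ab}=\sum_iP_i(a)P_i(b)\exp\bigl(\theta^\top(\xi_{ia}+\xi_{ib})-2\Lambda_i(\theta)\bigr).
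\]
By~\eqref{eq:mgf} and $\Lambda_i\ge0$, we have $\E c_{ab}^\theta\le e^{O(1/u)}c_{ab}$. Hence $\E\Sigma^\theta\preceq e^{O(1/u)}\Sigma$. If $c_{ab}>0$, then Jensen's inequality over $i$ and $\E\theta=0$ give
\[
\E\log(c^\theta_{ab}/c_{ab})\ge-2\max_i\E\Lambda_i(\theta)\ge-O(1/u).
\]
By the Cauchy--Binet formula, $\det(\Sigma+u)=\sum_G\alpha_G\prod_{ab\in G}c_{ab}$. Here $G$ ranges over sets of at most $m$ pairs, and the coefficients $\alpha_G\ge0$ do not depend on the weights. Let $w_G$ be the fraction of this sum contributed by $G$. Jensen's inequality gives
\begin{equation}\label{eq:det}
\E\Delta_u(\Sigma^\theta)-\Delta_u(\Sigma)\ge\sum_{G:\,w_G>0}w_G\sum_{ab\in G}\E\log\frac{c^\theta_{ab}}{c_{ab}}\ge-O(m/u).
\end{equation}
So Lemma~\ref{lem:stable} applies with $p=1$ and $\epsilon=O(1/u)$. It gives $\E\nu_u(\Sigma^\theta)=O(\nu_u(\Sigma)+m/u)$.

\para{Conclusion.}
Apply Lemma~\ref{lem:fine} to each realization of $\Sigma^\theta$, take expectations, and use~\eqref{eq:det}:
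\[
-\E\log W(\Sigma^\theta)\ge\frac m2\log(2\pi)+\frac12\Delta_u(\Sigma)-O\Bigl(\bigl(\nu_u(\Sigma)+mu^{-1/4}\bigr)\log u\Bigr).
\]
Substituting this and~\eqref{eq:half} into~\eqref{eq:tilt} proves the lemma.
\end{proof}

\end{document}
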